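# A SHORT PROOF OF THE LOCAL MINIMA COUNT FOR $\ell_p$ DIVERSITY MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods that seek sparse representations by minimizing an $\ell_p$ diversity measure with $0\le p<1$ can become trapped at local minima. How many such minima are there, and how sparse are they? Wipf and Rao (2004) answered both questions, almost surely, for signals with random sparse weights. We derive their full result from one linear identity and the concavity of $x^p$. Evaluated at the generating weights, the identity counts the sparse solutions. Evaluated near a sparse solution, it shows that this solution is a local minimum. The proof requires no subspace dimensions, probability densities or gradient calculations, and it covers $p=0$ without a separate case. We also give short proofs of the accompanying statements for $p=1$.

## 1. INTRODUCTION

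Basis selection asks for a representation of a signal that uses few columns of an overcomplete dictionary. Without noise, the model is

$$t=\Phi w, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has columns $\phi_1,\dots,\phi_M$ and $M>N$. A common approach is to solve

$$\min_w\; d_p(w)\triangleq\sum_{i=1}^M|w_i|^p\qquad\text{s.t. } t=\Phi w, \tag{2}$$

with $p\in[0,1]$. We set $0^0=0$, so that $d_0$ counts nonzero entries, and we call a solution of (1) *sparse* if $d_0(w)\le N$. The choice $p=1$ gives Basis Pursuit [2], while smaller exponents are handled by the FOCUSS algorithm [3, 4].

The main result proved by Wipf and Rao [1] is the exact number and diversity of the local minima of (2) when $p<1$. It consists of their Lemmas 1 and 2 and their equation (3). Each half has close relatives elsewhere. Rao and Kreutz-Delgado [4] showed that local minima are sparse, and Ge, Jiang and Ye [6] identified local minima with basic feasible solutions for $0<p<1$. Uniqueness of generic sparse representations has been studied by Elad [7], Tropp [8], and Lai, Li and Mondo [9].

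These works treat the optimization question and the probabilistic question separately. We observe that both can be read from the coordinates of $t$ in a basis of dictionary columns. Sec. 2 states the theorem and explains which steps this removes. Sec. 3 covers the remaining claims of [1], namely the equivalence theorem quoted there from Donoho and Elad [5] and the confidence intervals built on it. All proofs are in the Appendix, and none relies on a result from these papers.

## 2. ANALYSIS WITH $p<1$

A dictionary has the *unique representation property* (URP) if any $N$ of its columns are linearly independent [3]. Following [1, eq. (11)], a solution $w$ is a *local minimum* if, for each nonzero $h\in\mathrm{Null}(\Phi)$, we have $d_p(w+\varepsilon h)>d_p(w)$ for all sufficiently small $\varepsilon>0$. The result is then as follows (proved in the Appendix).

**Theorem 1** *(Wipf and Rao [1]) Let $\Phi$ have the URP and let $0\le p<1$.*

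*(a) For every $t$, the local minima of (2) are exactly the sparse solutions.*

*(b) Let $t=\Phi w_0$, where $w_0$ has support $S$ of size $D_0<N$, and its entries on $S$ are independent random variables with no point masses. Then, almost surely, every local minimum other than $w_0$ has exactly $N$ nonzero entries, and the number of local minima is*

$$\mathcal L=\binom MN-\binom{M-D_0}{N-D_0}+1. \tag{3}$$

*In particular, $w_0$ is almost surely the only solution with $d_0(w)<N$.*

In [1] the weights are iid with a continuous, bounded density, which is a special case of (b). A random dictionary that is independent of $w_0$ and has the URP almost surely is covered by conditioning on it.

The proof also shows that the theorem is unchanged if local minima are defined by strict minimality in a full feasible neighborhood or, for $p>0$, by non-strict minimality. Strictness is needed at $p=0$, since small perturbations never decrease $d_0$.

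The idea is to fix a set $B$ of $N$ indices and expand every other column as $\phi_j=\sum_{i\in B}a_{ij}\phi_i$. The URP forces *every coefficient $a_{ij}$ to be nonzero*. Hence a single random weight outside $B$ moves all $N$ coordinates of $t$ in this basis, and almost surely none of them is zero. This simplifies the earlier arguments in three places.

* **Uniqueness.** The proofs in [1, Lemma 2] and [8, Lemma 3 and Corollary 4] compare two supports, compute the dimension of the intersection of their spans, and transfer a density to one of these spans. Here we only note that a nonconstant affine function of one variable has one root. Overlap between supports needs no attention. (It does in [1], whose dimension formula (17) can fail when the supports share a column.)
* **Counting.** The same observation identifies the support of each sparse solution, so uniqueness, diversity and the count (3) are obtained together.
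* **Minimality.** The same coefficients bound the change in the weights on $B$ by the size of the weights off $B$. This replaces the gradient expansion, the Mean Value Theorem and the special case $p=0$ in [1, Lemma 1], and it handles all directions at once.

The tools themselves are classical. The array $(a_{ij})$ is the simplex tableau of linear programming [10]. Concavity is the standard reason that minima are sparse, and the steepness of $x^p$ at zero is the standard reason for the converse [1, 4, 6]. What we contribute is the reduction of the theorem to the single identity (6) below. The economy comes from using the URP fully, and we do not recover the results of [6, 8] for dictionaries that lack it.

## 3. ANALYSIS WHEN $p=1$

Now normalize the columns to unit length, and define $\kappa\triangleq\max_{i\ne j}|\phi_i^T\phi_j|$ and $b\triangleq\frac12(1+1/\kappa)$. The URP is no longer assumed. Note that $\kappa>0$ because $M>N$.

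**Theorem 2** *(Equivalence Theorem [5, 11, 12]) If $t=\Phi w_0$ and $D_0\triangleq d_0(w_0)<b$, then $w_0$ is the unique global minimizer of (2) for every $p\in[0,1]$. In particular, it is both the sparsest solution and the Basis Pursuit solution.*

For completeness, the Appendix gives a compressed form of the null space argument of [5, 11, 12], for which we claim no novelty.

The inequality must be strict, although Theorem 1 of [1] prints it as $D_0\le b$. For example, take the columns $e_1,e_2,e_3$ and $\frac13(1,1,1,\pm\sqrt6)^T$ in $\mathbb R^4$, so that $\kappa=1/3$ and $b=2$. The signal $(2,2,2,0)^T$ has sparsest representation $(0,0,0,3,3)^T$, but the representation $(2,2,2,0,0)^T$ has the same $\ell_1$-norm.

For Gaussian dictionaries, [1] offers two ways to compute critical values for $b$. Both can be justified by conditioning on one column.

**Lemma 1** *Let $N\ge2$, and form $\Phi$ by normalizing the columns of a matrix with iid zero-mean Gaussian entries. For $C>1$, put*

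$$q\triangleq\mathrm P\left(|\tau|>\sqrt{\frac{N-1}{4C(C-1)}}\right),\qquad n\triangleq\binom M2,$$

*where $\tau$ has a t-distribution with $N-1$ degrees of freedom. Then*

$$\mathrm P(b<C)\ge1-(1-q)^{M-1} \tag{4}$$

*and*

$$\left|\mathrm P(b<C)-\left[1-(1-q)^n\right]\right|\le (nq)^2/2. \tag{5}$$

### 3.1. The conservative critical value

Method I of [1] chooses $C$ so that $(1-q)^{M/2}=\alpha$, and asserts that $\mathrm P(b<C)>1-\alpha$. This follows from (4), since $M-1>M/2$.

### 3.2. The approximate critical value

Method II treats all $n$ correlations as independent and chooses $C$ so that $(1-q)^n=\alpha$. In [1] this approximation is supported by simulation. Since $nq\le-\ln\alpha$, (5) bounds the error in the confidence level by $(\ln\alpha)^2/2$. With $\alpha=0.95$, the nominal 5% level is therefore between 4.86% and 5.14% for all $M>N\ge2$. The pairwise independence behind (5) appears in Cai and Jiang [13, Lemma 4.1], who use it to obtain limit laws for $\kappa$.

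## 4. CONCLUSIONS

Under the URP, each column outside a basis involves every column of that basis. Consequently, a basis either contains the support of $w_0$ and returns $w_0$, or almost surely returns a solution of its own with $N$ nonzero entries. For $p<1$, these solutions are precisely the local minima. This accounts for the Wipf–Rao formula and shows that the weights need be neither identically distributed nor drawn from a density.

## 5. APPENDIX

**Proof of Theorem 1:** For each set $B$ of $N$ indices, the URP gives a unique solution $v^B$ of (1) that vanishes off $B$. These vectors are exactly the sparse solutions. For $j\notin B$, write $\phi_j=\sum_{i\in B}a_{ij}\phi_i$. No $a_{ij}$ is zero, since otherwise the $N$ columns indexed by $(B\setminus\{i\})\cup\{j\}$ would be dependent. Comparing coefficients of $\phi_i$ in $\Phi v^B=\Phi w$ gives, for every solution $w$,

$$v^B_i=w_i+\sum_{j\notin B}a_{ij}w_j,\qquad i\in B. \tag{6}$$

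*Sparse solutions are local minima.* Let $w\neq v^B$ be a solution and put $r=\max_{j\notin B}|w_j|$. Then $r>0$, and $r\to0$ as $w\to v^B$. By (6), $w_i-v_i^B=O(r)$ for $i\in B$. In passing from $v^B$ to $w$, the terms of $d_p$ with $v^B_i\ne0$ therefore change by $O(r)$, because $|x|^p$ is Lipschitz near any nonzero point. The other terms start at zero, so none decreases, and one of them rises to $r^p$. Since $p<1$,

$$d_p(w)-d_p(v^B)\ge r^p-O(r)>0 \tag{7}$$

whenever $w$ is sufficiently close to $v^B$.

*No other solution is a local minimum.* If $d_0(w)>N$, choose $B$ inside the support of $w$. Then $h=w-v^B$ is a nonzero null vector that vanishes wherever $w$ does. For small $\varepsilon>0$, the solutions $w\pm\varepsilon h$ have the same sign pattern as $w$, so concavity of $x^p$ on $(0,\infty)$ gives

$$d_p(w+\varepsilon h)+d_p(w-\varepsilon h)\le2d_p(w), \tag{8}$$

strictly if $p>0$. Thus $d_p$ cannot increase in both directions. This proves (a).

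*The count.* Exactly $\binom{M-D_0}{N-D_0}$ sets $B$ contain $S$, and each gives $v^B=w_0$. For any other $B$, pick $j\in S\setminus B$ and put $w=w_0$ in (6). Fix $i\in B$ and condition on all entries of $w_0$ except the $j$th. Since $a_{ij}\ne0$, only one value of that entry makes $v_i^B=0$, and this value has probability zero. There are finitely many pairs $(B,i)$, so almost surely each such $v^B$ has support exactly $B$. These vectors then differ from one another and from $w_0$, which proves (b). ■

**Proof of Theorem 2:** Let $h\ne0$ be a null vector, and let $m=|h_k|$ be its largest entry in magnitude. From $\phi_k^T\Phi h=0$ we get $m\le\kappa\sum_{j\ne k}|h_j|$, that is, $\sum_j|h_j|/m\ge2b$. Since $x^p\ge x$ on $[0,1]$, it follows that $d_p(h)\ge2bm^p$. Applying $|x+y|^p\ge|x|^p-|y|^p$ on the support of $w_0$ now gives

$$d_p(w_0+h)-d_p(w_0)\ge d_p(h)-2D_0m^p\ge2(b-D_0)m^p>0. \tag{9}$$

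Every solution other than $w_0$ has the form $w_0+h$, so the theorem follows. ■

**Proof of Lemma 1:** The event $\{b<C\}$ is the union of the $n$ events $E_{ij}=\{|\phi_i^T\phi_j|>1/(2C-1)\}$, indexed by unordered pairs.

Condition on $\phi_i$. By rotation invariance, the $M-1$ correlations $\rho=\phi_i^T\phi_j$, $j\ne i$, are independent copies of $z_1/\|z\|_2$, where $z$ is standard Gaussian in $\mathbb R^N$. This joint law does not depend on $\phi_i$, so they are also independent unconditionally. For $\rho=z_1/\|z\|_2$, the variable

$$\frac{\rho\sqrt{N-1}}{\sqrt{1-\rho^2}}=\frac{z_1}{\sqrt{(z_2^2+\dots+z_N^2)/(N-1)}} \tag{10}$$

has the law of $\tau$, which gives $\mathrm P(E_{ij})=q$. Keeping only $E_{12},\dots,E_{1M}$ in the union proves (4).

Two distinct events $E_{ij}$ either share an index or involve disjoint sets of columns, and in both cases they are independent. By the first two Bonferroni inequalities, any union of $n$ pairwise independent events of probability $q$ has probability in $[\,nq-\binom n2q^2,\;nq\,]$. This interval contains $\mathrm P(b<C)$. It also contains $1-(1-q)^n$, the value for fully independent events. Its length is at most $(nq)^2/2$, which proves (5). ■
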